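# Realization of Γ-Diagrams and Lower Bounds for Universal Coding Over Co-trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—The universal code for the order model on a co-tree with uniform branching is governed by a combinatorial object, the Γ-diagram. Petersen and Topsøe determine the diagram of a co-tree of height $n$ by at most $2n$ tests, and they conjectured that every Γ-diagram occurs. We prove the conjecture and show that the smallest uniformly branching co-tree with a given diagram is usually enormous. Its size is a tower of exponentials, of height $n+O(1)$ in the worst case and of asymptotically normal height around $n/2$ for a uniformly random diagram. One diagram of height 6 requires more than $10^{10^9}$ nodes. It follows from the construction that any procedure which identifies the diagram through yes/no tests needs $2n-O(\log n)$ of them. We also find the asymptotic saving possible under a large fixed bound on the branching numbers. Finally, we settle the question of ties for the maximal bracket. They occur, and for uniformly branching co-trees with at most $N$ nodes their largest multiplicity is $(\ln N)^{1-o(1)}$.

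**Index terms**—Catalan numbers, co-tree, Γ-diagram, lower bound, universal code.

### CONTENTS

I. The Problem
II. Motivation
III. Diagrams which force growth
IV. Ideas behind the construction
V. The construction
VI. The smallest realization
VII. The number of tests
VIII. Ties
IX. Conclusions and final comments
Appendix
References

## I. THE PROBLEM

A *co-tree* is a finite ordered set $\Lambda$ in which each non-maximal node $a$ has exactly one immediate successor $a^+$. All our co-trees have a single top node. The *order model* consists of the distributions $P$ on $\Lambda$ with $P(a)\ge P(b)$ for $a\le b$. The *universal predictor* $P^*$ minimizes the largest divergence $D(P\|P^*)$ over the model. The minimum is denoted $R_{\min}$, and $\kappa^*=-\ln P^*$ is the *universal code*. A node $a$ is *active* if it is the top node or if $\kappa^*(a)<\kappa^*(a^+)$. The active nodes form the *spectrum*.

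Levels are counted from the top, starting with 0. In the co-tree $\Lambda[k_1,\dots,k_n]$ with *uniform branching*, each node in level $\nu-1$ has $k_\nu$ immediate predecessors. Level $\nu$ contains $K_\nu=k_1\cdots k_\nu$ nodes. The *left section* $\{b: b\le a\}$ of a node $a$ in this level is a copy of $\Lambda[k_{\nu+1},\dots,k_n]$. Its size $N_\nu$ is given by $N_n=1$ and $N_\nu=1+k_{\nu+1}N_{\nu+1}$.

Following Petersen and Topsøe [1], define the *brackets*

$$[\nu,\mu]=\frac{K_\nu N_\nu\ln N_\nu-K_\mu N_\mu\ln N_\mu}{K_\nu N_\nu-K_\mu N_\mu},\qquad 0\le\nu<\mu\le n. \tag{1}$$

Put $[\nu]_{\max}=\max_{\mu>\nu}[\nu,\mu]$ and let $\tau_\nu$ be the least $\mu$ attaining the maximum. Passing to a left section only shifts the indices in these quantities.

A *Γ-diagram* of height $n$ is a sequence $G=(t_0,\dots,t_{n-1})$ of integers such that $\nu<t_\nu\le n$ and

$$\nu\le\mu<t_\nu\ \Longrightarrow\ t_\mu\le t_\nu. \tag{2}$$

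(We omit the constant last entry used in [1].) Its *spectral levels* are $\sigma_0=0$, $\sigma_i=t_{\sigma_{i-1}}$, ending with $\sigma_\gamma=n$. The number of diagrams of height $n$ is the Catalan number $C_n=\frac1{n+1}\binom{2n}n$.

*Proposition 1.1 ([1, Theorem 7.1 and Section IX]):* For $\Lambda[k_1,\dots,k_n]$, the sequence $(\tau_0,\dots,\tau_{n-1})$ is a Γ-diagram, and it can be found by at most $2n$ comparisons of brackets. The function $\kappa^*-R_{\min}$ equals $[\sigma_i]_{\max}$ in the levels $\sigma_i\le\nu<\sigma_{i+1}$ and vanishes in level $n$.

We say that the co-tree *realizes* this diagram. For instance, $\Lambda[1,2,4]$ realizes $(3,2,3)$.

We shall answer three questions. Which diagrams can be realized, and by how small a co-tree? Can the diagram be found with substantially fewer than $2n$ tests? Can the maximum $[\nu]_{\max}$ be attained more than once?

## II. MOTIVATION

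Exact universal codes for order models go back to Ryabko [2], who treated linear orders. The extension to co-trees is the content of [1]. A link with isotone regression, announced there, is the subject of Topsøe [3], and for that problem an efficient algorithm was given by Pardalos and Xue [4]. These works supply formulas and algorithms. Our concern is how complicated the objects they compute can be.

The first reason to ask is a conjecture in [1, footnote 7], stating that every diagram can be realized. It is verified there for height 3. A bracket is an average of data attached to the levels, and with arbitrary data every diagram is easily produced. Here, however, the same integers $k_\nu$ determine both the data and the weights. Theorem 6.1 proves the conjecture and measures the cost of this coupling. It also shows that an exhaustive search for examples must fail already at height 6.

The second reason is algorithmic. If only a small family of diagrams occurred, a procedure adapted to that family might beat the bound $2n$. Theorems 7.1 and 7.2 determine how much can be gained when the diagram is identified through yes/no tests.

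The third reason is that [1] leaves open whether maximal brackets are uniquely attained, and whether the set of nodes produced by the algorithm, the *ceiling hierarchy*, always equals the spectrum (Sections VI and VII and footnote 6 there). Both answers are negative, even for uniform branching. To our knowledge, neither these questions nor the conjecture have been settled before.

Two ingredients of our approach are borrowed. The Catalan structure formed by the nearest larger values in a sequence is familiar from Cartesian trees [5], and counting such structures is the standard way to obtain lower bounds of the form $2n-O(\log n)$, cf. [6]. Rapidly growing coordinates, which turn questions of convexity into questions of order, are used by Bukh, Matoušek and Nivasch [7].

## III. DIAGRAMS WHICH FORCE GROWTH

The distinct values among the $t_\nu$ are the *ceilings* of a diagram. By (2),

$$\lambda\text{ is a ceiling}\iff t_{\lambda-1}=\lambda. \tag{3}$$

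A diagram of height $m$ is *connected* if $t_0=m$. Cutting any diagram at its spectral levels, and shifting indices, decomposes it into connected diagrams, its *components*. Conversely, any sequence of connected diagrams can be joined in this way. The *ceiling index* $\ell(G)$ is the largest number of ceilings in one component of $G$. In the language of [1], all ceilings of a component except the last are "overshadowed".

We write $\exp_j$ for the $j$-fold iterate of the exponential function, and $\log^*x$ for the least $j\ge0$ with $x\le\exp_j(1)$. Thus $\log^*x$ is the tower height of $x$.

Let $x_\nu=K_0+\dots+K_{\nu-1}$ be the number of nodes above level $\nu$. Since $K_\nu N_\nu=N_0-x_\nu$, the denominator in (1) is $x_\mu-x_\nu$. This gives the *averaging property*, a case of the transitivity identities of [1]: for $\nu<\mu<\lambda$, the bracket $[\nu,\lambda]$ is a convex combination of $[\nu,\mu]$ and $[\mu,\lambda]$ with positive weights.

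Put $h(N)=N\ln N-(N-1)\ln(N-1)$. For $N\ge2$ this function is increasing and $0<h(N)\le1+\ln N$. From $k_{j+1}N_{j+1}=N_j-1$ we get $[j,j+1]=h(N_j)+(N_j-1)\ln k_{j+1}$. Summing with the weights $K_j$ yields

$$[\nu,\mu]=\frac1{x_\mu-x_\nu}\sum_{j=\nu}^{\mu-1}\Big(K_jh(N_j)+(N_0-x_{j+1})\ln k_{j+1}\Big). \tag{4}$$

All our lower bounds on size come from one inequality.

*Lemma 3.1 (growth):* If $0<\nu<\tau_0$ and $\tau_\nu=\nu+1$, then

$$\ln k_{\nu+1}>K_\nu\,\frac{\ln K_\mu}{x_\mu}\qquad\text{for }1\le\mu\le\nu.$$

In particular, $k_{\nu+1}\ge2$. [Proof in appendix]

Within a component, each new ceiling therefore costs an exponentiation once $K_\nu$ is large compared to the height of the component.

*Proposition 3.1:* Assume that all $k_\nu\le k$, where $k\ge2$. Then a component of height $m$ in the realized diagram has at most $\log^*k+\lceil\log_2m\rceil$ ceilings. [Proof in appendix]

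For the diagram $H_n=(n,2,3,\dots,n)$ the growth starts at once.

*Proposition 3.2:* Every realization of $H_n$ satisfies $K_2\ge2$ and $k_{\nu+1}>2^{K_\nu/2}$ for $2\le\nu<n$. If $n\ge4$, then $K_n>\exp_{n-2}(1)$. [Proof in appendix]

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $K_n$ is at least | $6$ | $54$ | $7\cdot10^9$ | $10^{10^9}$ |

*Table I. Minimal nodes needed to realize $H_n$.*

## IV. IDEAS BEHIND THE CONSTRUCTION

When $N_0$ is large, (4) suggests that $[\nu,\mu]/N_0$ is close to the slope between the points $(x_\nu,\ln K_\nu)$ and $(x_\mu,\ln K_\mu)$. We shall keep these points near a line of slope $\theta$, and record the deviations

$$z_\nu=\ln K_\nu-\theta x_\nu. \tag{5}$$

Maximizing $[\nu,\mu]$ then amounts to maximizing $(z_\mu-z_\nu)/(x_\mu-x_\nu)$.

Staying near the line makes the $x_\nu$ grow very fast. The first $\mu$ with $z_\mu>z_\nu$ will therefore win: earlier candidates have negative numerators, and later ones have huge denominators. So we arrange that $t_\nu$ is the position of the nearest larger value after $z_\nu$.

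To keep the co-tree small, we branch only at ceilings. In the other levels $z$ drops by at least $\theta$. At a ceiling we lift it just above the earlier values which it has to exceed.

## V. THE CONSTRUCTION

Let $(t_0,\dots,t_{m-1})$ be a connected diagram with ceilings $\lambda_1<\dots<\lambda_\ell=m$. Let $\nu_i$ be the least $\nu$ with $t_\nu=\lambda_i$. Fix $\theta\ge m-\ell+11$. With $z$ as in (5), choose $k_1,\dots,k_m$ successively as follows:

- if $\mu$ is not a ceiling, then $k_\mu=1$;
- $k_{\lambda_i}$ is the least positive integer for which $z_{\lambda_i}\ge z_{\nu_i}+2^{-i}$.

We call $(k_1,\dots,k_m)$ the *$\theta$-pattern* of the diagram. Put $Q_0=1$ and $Q_i=K_{\lambda_i}$.

*Lemma 5.1:* The $\theta$-pattern has the following properties:

(a) $\ln k_{\lambda_i}\ge\theta Q_{i-1}$;

(b) $2^{-i}\le z_{\lambda_i}-z_{\nu_i}\le2^{1-i}$;

(c) $z_\mu<z_\nu$ whenever $\nu<\mu<t_\nu$;

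(d) $z_\mu\le1$ and $x_\mu\le\theta K_{\mu-1}$ for $1\le\mu\le m$;

(e) $2\theta^2K_m\le\exp_\ell(2\theta^2)$.

[Proof in appendix]

The next lemma makes the approximation of Section IV precise. It holds whatever is attached below level $m$.

*Lemma 5.2:* Let $n\ge m$ and let $(k_1,\dots,k_n)$ begin with the $\theta$-pattern. For each $\nu<m$, the maximum of $[\nu,\mu]$ over $\nu<\mu\le m$ is attained only at $\mu=t_\nu$, and it exceeds $\theta N_0$. Moreover, $[0,m]\le(\theta+2)N_0$. [Proof in appendix]

Components can now be treated one at a time.

*Proposition 5.1:* Let $G$ have $\gamma$ components. Assume that, for each component, $\theta-11$ is at least its height minus its number of ceilings. Then the concatenation of the $\theta$-patterns of the components realizes $G$, and every maximal bracket is uniquely attained. With $F=\exp_{\ell(G)}(2\theta^2)$, all $k_\nu\le F$ and $N_0\le F^\gamma$. [Proof in appendix]

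## VI. THE SMALLEST REALIZATION

Denote by $S(G)$ the least number of nodes in a co-tree with uniform branching which realizes $G$. Sections III and V together give our first main result.

*Theorem 6.1:* Every Γ-diagram $G$ is realized by a co-tree with uniform branching. If $G$ has height $n$, then

$$\ell(G)-\lceil\log_2n\rceil\ \le\ \log^*S(G)\ \le\ \ell(G)+\log^*n+3. \tag{6}$$

For $n\ge4$, the maximum over all diagrams of height $n$ satisfies

$$n-1\ \le\ \max_G\,\log^*S(G)\ \le\ n+2. \tag{7}$$

[Proof in appendix]

The error in (6) is small enough to give a limit law, which shows that towers of linear height are typical.

*Corollary 6.1:* Let $G$ be uniformly distributed over the diagrams of height $n$. As $n\to\infty$,

$$\frac{\log^*S(G)-n/2}{\sqrt{n/8}}$$

converges in distribution to the standard normal law. [Proof in appendix]

## VII. THE NUMBER OF TESTS

A *test procedure* knows $n$, asks yes/no questions about $(k_1,\dots,k_n)$ adaptively, and gives an output determined by the answers. Any question is allowed, and all other computation is free. The determination of the diagram in [1] is such a procedure, with comparisons of brackets as questions.

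Let $T(n)$ be the least worst-case number of tests with which the diagram can be identified. Let $T(n,k)$ be the same quantity when all $k_\nu$ are known to be at most $k$. Distinguishing $D$ possible outputs takes exactly $\lceil\log_2D\rceil$ unrestricted questions. Hence Theorem 6.1 and Stirling's formula give:

*Theorem 7.1:* $T(n)=\lceil\log_2C_n\rceil=2n-\frac32\log_2n+O(1)$.

Thus no choice of tests improves the bound $2n$ of Proposition 1.1 by more than a logarithmic term.

This lower bound uses astronomically large branching numbers, so one may wonder whether it survives for bounded branching. It does, apart from a loss which tends to zero extremely slowly.

*Theorem 7.2:* Put $L=\log^*k$. As $k\to\infty$, both $\liminf_nT(n,k)/n$ and $\limsup_nT(n,k)/n$ are

$$2-\Big(\frac14+o(1)\Big)\frac{\log_2L}{L}.$$

[Proof in appendix]

In particular, for each $\varepsilon>0$ there is a fixed $k$ for which $(2-\varepsilon)n$ tests are necessary for all large $n$. The upper estimate in Theorem 7.2 concerns unrestricted questions. We do not claim that comparisons of brackets achieve it.

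*Remark.* If only the spectrum is wanted, the same argument gives a weaker bound. Any set of levels containing $0$ and $n$ is the set of spectral levels of some diagram. For the co-tree of Proposition 5.1, uniqueness of the maxima and averaging give $[\sigma_0]_{\max}>\dots>[\sigma_{\gamma-1}]_{\max}>0$, so the spectral levels are exactly the active ones. All $2^{n-1}$ conceivable spectra therefore occur, and $n-1$ tests are necessary.

## VIII. TIES

Consider $\Lambda[1,\dots,1,4,3]$ with fifteen 1's. It has 32 nodes, and

$$[0,16]=\frac{32\ln32-4\cdot4\ln4}{16}=8\ln2=\frac{32\ln32}{20}=[0,17].$$

By (4), $[0,\mu]\le1+\ln32<8\ln2$ for $\mu\le15$. The maximal bracket is thus attained twice, and $\tau_0=16$. Since also $[16]_{\max}=4\ln4=8\ln2$, Proposition 1.1 shows that the spectral level 16 is inactive. For uniform branching, the ceiling hierarchy of [1] consists of the nodes in the spectral levels. It can therefore be strictly larger than the spectrum.

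To see how far this can go, let $\omega(N)$ be the largest number of indices $\mu$ attaining one maximum $[\nu]_{\max}$, over all uniformly branching co-trees with at most $N$ nodes.

*Theorem 8.1:* As $N\to\infty$,

$$(\ln N)^{1-o(1)}\le\omega(N)\le\log_2N.$$

The lower bound is attained by co-trees with $(\ln N)^{1-o(1)}$ spectral levels, of which only the first and the last are active. [Proof in appendix]

*Remark.* Ties call for a small correction to [1, Theorem 3.1], which concerns general co-trees. Let $N(a)$ be the size of the left section of $a$, and put $W(a)=N(a)^{-N(a)}\prod_{b^+=a}N(b)^{N(b)}$. According to that theorem, if $W(b)\ge W(b^+)$ for all non-maximal $b$, then $P^*$ is proportional to $W$ and all nodes are active. The formula for $P^*$ is correct, but the last assertion needs strict inequalities, and these are not automatic.

Indeed, let the top node $a$ have five immediate predecessors: a node $b$ above 11 minimal nodes, a node $c$ above 7 minimal nodes, and three minimal nodes. Then $W=1$ on the minimal nodes, $W(c)=8^{-8}$, and

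$$W(a)=\frac{12^{12}\,8^8}{24^{24}}=12^{-12}=W(b).$$

The hypothesis holds, yet $b$ is inactive.

## IX. CONCLUSIONS AND FINAL COMMENTS

Condition (2) is a complete description of the diagrams of co-trees with uniform branching, and the algorithm of [1] identifies them with an asymptotically optimal number of tests. For co-trees of moderate size there is a further strong restriction, Proposition 3.1, on the number of levels that can be overshadowed.

It is suggested in [1] that other functions may take the place of the logarithm. Theorem 6.1 is sensitive to such a change. Replace $N\ln N$ in (1) by $N^p$ with $p>1$, so that $[j,j+1]=N_j^p-k_{j+1}^{1-p}(N_j-1)^p$, and suppose that $H_n$ is realized. As in the proof of Lemma 3.1, $[\nu,\nu+1]>[0]_{\max}$ for $\nu\ge1$. Since $N^p-(N-1)^p$ is increasing, comparison with $[0,1]$ forces $k_2,\dots,k_n\ge2$. But then

$$N_{n-1}^p\ge[n-1,n]>[0,2]\ge\tfrac12[1,2]\ge\tfrac12(1-2^{1-p})\big(2^{n-2}N_{n-1}\big)^p,$$

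which is impossible for large $n$. The conjecture thus holds for $N\ln N$ and fails for every power $N^p$ with $p>1$.

We leave open how many comparisons of brackets are needed to find the spectrum alone. For that task we have proved only the lower bound $n-1$.

## APPENDIX

*Proof of Lemma 3.1:* Put $m=\tau_0$. As $m$ is the least maximizer, $[0,\nu]<[0,m]$, and averaging gives $[\nu,m]>[0,m]$. Hence

$$[\nu,\nu+1]\ge[\nu,m]>[0,m]\ge[0,\mu].$$

Let $M=N_0-x_{\nu+1}>0$. For $j<\mu\le\nu$ we have $h(N_j)\ge h(N_\nu)$ and $N_0-x_{j+1}\ge M$. So (4) gives

$$[0,\mu]\ge h(N_\nu)+M\frac{\ln K_\mu}{x_\mu},\qquad[\nu,\nu+1]=h(N_\nu)+M\frac{\ln k_{\nu+1}}{K_\nu}.$$

The claim follows. ∎

*Proof of Proposition 3.1:* Let the component have $\ell$ ceilings and put $r=\lceil\log_2m\rceil$. Since $\log^*k\ge1$, we may assume $\ell\ge r+2$, and then $m\ge2$. Passing to a left section, we may also assume that the component is the first one.

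Its ceilings satisfy $2\le\lambda_1<\dots<\lambda_\ell=m$. By (3), Lemma 3.1 applies with $\nu=\lambda_i-1$. Thus $k_{\lambda_i}\ge2$ and $K_{\lambda_i}\ge2^i$. Let $\mu$ be the first index with $k_\mu\ge2$. Then $x_\mu=\mu\le\lambda_1$, and the lemma gives

$$k_{\lambda_{i+1}}>2^{K_{\lambda_i}/\lambda_1},\qquad1\le i<\ell. \tag{8}$$

Put $q_i=K_{\lambda_i}(\ln2)/m$. Then $q_{r+1}\ge2\ln2>1$. For $r+1\le i<\ell$ we obtain $q_{i+1}\ge k_{\lambda_{i+1}}q_i\ge k_{\lambda_{i+1}}>e^{q_i}$. Therefore $k\ge k_{\lambda_\ell}>\exp_{\ell-r-1}(1)$, which means $\log^*k\ge\ell-r$. ∎

*Proof of Proposition 3.2:* The diagram $H_n$ is connected, with ceilings $2,\dots,n$. The derivation of (8) applies with $\lambda_1=2$ and gives the first assertion. Hence $K_3\ge6$ and $K_4\ge54$. Two more steps give $K_5>54\cdot2^{27}$ and $K_6>2^{27\cdot2^{27}}$, as in Table I.

For $\nu\ge3$ we have $K_{\nu+1}/3>2^{K_\nu/2}>e^{K_\nu/3}$. As $K_4/3\ge18>\exp_2(1)$, induction gives $K_n/3>\exp_{n-2}(1)$ for $n\ge4$. ∎

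*Proof of Lemma 5.1:* We have $z_0=0$ and

$$z_\mu=z_{\mu-1}+\ln k_\mu-\theta K_{\mu-1}. \tag{9}$$

We prove (a)–(c) together by induction on the level $\mu$.

Suppose first that $\mu=\lambda_i$, so that $K_{\mu-1}=Q_{i-1}$. Either $\nu_i=\mu-1$ or $\nu_i<\mu-1<t_{\nu_i}$, so $z_{\mu-1}\le z_{\nu_i}$ by the induction hypothesis. By (9), $k_\mu=\lceil w\rceil$, where

$$\ln w=z_{\nu_i}+2^{-i}-z_{\mu-1}+\theta Q_{i-1}\ge\theta Q_{i-1}.$$

This proves (a). The earlier instances of (a) give $Q_{i-1}\ge2^{i-1}$, so $w\ge2^i$. Then $\ln(\lceil w\rceil/w)\le1/w\le2^{-i}$, which proves (b).

For (c), let $\nu<\mu<t_\nu$. By (3), $\nu+1$ is not a ceiling, so $z_{\nu+1}\le z_\nu-\theta$. Follow the maximum of $z_{\nu+1},\dots,z_\rho$ as $\rho$ increases from $\nu+1$ to $\mu$. It does not increase unless $\rho$ is a ceiling $\lambda_j$. In that case $\nu_j>\nu$, for otherwise (2) would give $t_\nu\le\lambda_j\le\mu$. By (b), the maximum then increases by at most $2^{1-j}$. These increments sum to less than 2, so $z_\mu<z_\nu-\theta+2<z_\nu$. This completes the induction.

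As $t_0=m$, (c) gives $z_\mu\le0$ for $\mu<m$, and (b) with $\nu_\ell=0$ gives $z_m\le1$. In the sum $x_\mu=K_0+\dots+K_{\mu-1}$, the terms indexed by 0 or by a ceiling at least double from one to the next, so they total at most $2K_{\mu-1}$. There are at most $m-\ell$ other terms, each at most $K_{\mu-1}$. This proves (d).

Finally, (5) and (d) give $\ln Q_i\le1+\theta^2Q_{i-1}$. Since $1+\ln(2\theta^2)\le\theta^2$, we get $\ln(2\theta^2Q_i)\le2\theta^2Q_{i-1}$. Iterating proves (e). ∎

*Proof of Lemma 5.2:* By (4) and (5), for $\nu<\mu\le m$,

$$\frac{[\nu,\mu]}{N_0}=\theta+\frac{z_\mu-z_\nu}{x_\mu-x_\nu}+\frac{\Delta}{N_0}, \tag{10}$$

where $\Delta$ is a weighted average of the numbers $h(N_j)-(x_{j+1}/K_j)\ln k_{j+1}$ with $\nu\le j<\mu$. By Lemma 5.1(d) and the bound on $h$, both terms of this difference lie in $[0,\theta\ln N_0]$. Hence $|\Delta|\le\theta\ln N_0$.

Let $t_\nu=\lambda_i$, and put $y=\ln Q_i$ and $\eta=y^2e^{-y}$. By (a), $y\ge\theta Q_{i-1}$. Together with (d), this shows that $y$ is at least each of $\theta$, $2^i$ and $x_{\lambda_i}$. As $N_0\ge e^y$ and $(\ln N)/N$ decreases for $N\ge e$, we have $|\Delta|/N_0\le\eta$.

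Now consider the middle term of (10).

- If $\mu<t_\nu$, it is negative by (c).
- If $\mu=t_\nu$, we have $z_\nu\le z_{\nu_i}$ by (c). By (b), the term is at least $2^{-i}/x_{\lambda_i}\ge y^{-2}$.
- If $\mu>t_\nu$, then $z_\mu\le1$ and $z_\nu\ge-\theta x_\nu$. The numerator is at most $1+\theta x_\nu\le\theta x_{\lambda_i}\le y^2$, and the denominator is at least $K_{\lambda_i}=e^y$. So the term is at most $\eta$.

For $y\ge11$ we have $e^y>3y^4$, that is, $y^{-2}>3\eta$. Therefore

$$[\nu,t_\nu]>(\theta+2\eta)N_0\ge[\nu,\mu]\qquad(\mu\ne t_\nu).$$

For $(\nu,\mu)=(0,m)$, the middle term is at most 1 and $\eta<1$. This gives the last assertion. ∎

*Proof of Proposition 5.1:* We prove by induction on $\gamma$ that $G$ is realized with unique maximizers and that $[0]_{\max}\le(\theta+2)N_0$. For $\gamma=1$ this is Lemma 5.2.

Let $\gamma>1$ and let the first component have height $m$. The induction hypothesis, applied to a left section in level $m$, settles all $\nu\ge m$. It also gives

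$$[m]_{\max}\le(\theta+2)N_m\le(\theta+2)N_0/K_m<\theta N_0.$$

Let $\nu<m<\mu$. By Lemma 5.2, $[\nu,m]\le[\nu,t_\nu]$ and $[m,\mu]<\theta N_0<[\nu,t_\nu]$. Averaging gives $[\nu,\mu]<[\nu,t_\nu]$. The indices $\mu\le m$ and the bound on $[0]_{\max}$ are covered by Lemma 5.2.

By Lemma 5.1(e), all $k_\nu\le F$. By (d) and (e), $N_0=x_m+K_mN_m\le(\theta+1)K_mN_m\le FN_m$. Repeating this for each component gives $N_0\le F^\gamma$. ∎

*Proof of Theorem 6.1:* Put $\ell=\ell(G)$, $d=n-\ell$ and $\theta=d+11$. At most $d$ of the levels $1,\dots,n$ fail to be ceilings, so Proposition 5.1 applies and $G$ is realized. Some component has height at least $\ell$, so $\gamma\le d+1\le\theta$.

For $a\ge1$ we have $\theta e^a\le e^{\theta a}$, and by induction $\theta\exp_j(a)\le\exp_j(\theta a)$. Thus $S(G)\le F^\theta\le\exp_\ell(2\theta^3)$, and

$$\log^*S(G)\le\ell+\log^*\big(2(d+11)^3\big).$$

As $2(n+10)^3\le\exp_3(n)$, the upper bound in (6) follows. For $n\ge2$ we have $d\ge1$, because the levels $1$ and $n$ cannot be ceilings of the same component. Then $2(d+11)^3\le\exp_{d+2}(1)$, which gives the upper bound in (7).

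The lower bound in (6) is Proposition 3.1 with $k=S(G)$. The lower bound in (7) is Proposition 3.2. ∎

*Proof of Corollary 6.1:* Joining each $\nu$ to $t_\nu$ identifies the diagrams of height $n$ with the plane trees with $n$ edges, labelled in postorder. The ceilings are the internal vertices. Hence, see [8], the number of diagrams with $j$ ceilings is the Narayana number

$$\frac1n\binom nj\binom n{j-1}. \tag{11}$$

The total number $J$ of ceilings of $G$ therefore has the hypergeometric law $\binom nj\binom n{n+1-j}/\binom{2n}{n+1}$. Its mean is $(n+1)/2$, its variance is asymptotic to $n/8$, and it is asymptotically normal [9, Ch. VII].

Deleting $t_0$ identifies the connected diagrams of height $m$ with all diagrams of height $m-1$. So, for fixed $r\ge0$ and $n>2r$, the probability that $G$ has a component of height $n-r$ is

$$\frac{C_{n-r-1}}{C_n}\sum_{a+b=r}C_aC_b\ \longrightarrow\ C_{r+1}4^{-r-1}.$$

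These events are disjoint for $r<n/2$, and the limits sum to 1. On the $r$th event, $0\le J-\ell(G)\le r$. Thus $J-\ell(G)$ is bounded in probability, and (6) completes the proof. ∎

*Proof of Theorem 7.2:* Consider a family of connected diagrams which contains the diagram of height 1 and has $b_m$ members of height $m$. Put $B(\xi)=\sum_mb_m\xi^m$. Let $a_n$ count the diagrams of height $n$ with all components in the family. Since $a_{n+n'}\ge a_na_{n'}\ge1$, the limit $A=\lim a_n^{1/n}$ exists. From $\sum_na_n\xi^n=\sum_jB(\xi)^j$ we see that $A\le1/\xi$ if $B(\xi)<1$, and that $A\ge1/\xi$ if $B(\xi)\ge1$.

For fixed $c>0$, take $\delta=c(\ln L)/L$ and $\xi=e^\delta/4$, so that

$$\log_2(1/\xi)=2-c\,\frac{\log_2L}L.$$

We use the standard facts $C_{m-1}4^{-m}=\Theta(m^{-3/2})$ and $\sum_{m\ge1}C_{m-1}4^{-m}=\frac12$. For $m\ge2$, deleting $t_0$ from a connected diagram preserves the number of ceilings. By (11), the number $b(m,j)$ of connected diagrams of height $m\ge2$ with $j$ ceilings thus satisfies

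$$b(m,j)=b(m,m-j)\le\binom mj^2. \tag{12}$$

*Lower estimate.* Let $c>\frac14$, let $L$ be large and put $p=L-\log^*L-3$. Take the connected diagrams with height at most $2p$ and at most $p$ ceilings. By Proposition 5.1 with $\theta=2p+11$, every diagram composed of these is realized with branching numbers at most

$$\exp_p(2\theta^2)\le\exp_{p+2}(L)\le\exp_{L-1}(1)<k.$$

Hence $T(n,k)\ge\log_2a_n$. By the symmetry in (12), $b_m\ge C_{m-1}/2$ for $m\le2p$. The terms with $2p-1/\delta\le m\le2p$ give

$$B(\xi)=\Omega\big(\delta^{-1}L^{-3/2}e^{2p\delta}\big)=\Omega\big(L^{2c-1/2-o(1)}\big),$$

which tends to infinity. So $\liminf_nT(n,k)/n\ge\log_2(1/\xi)$ for large $L$.

*Upper estimate.* Let $c<\frac14$ and choose $\beta>2$ with $\beta c<\frac12$. For each height $m$, take the connected diagrams with at most $L+\lceil\log_2m\rceil$ ceilings. By Proposition 3.1, $T(n,k)\le\lceil\log_2a_n\rceil$.

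Since $e^{\delta m}-1\le\delta me^{\delta m}$, the terms with $m\le\beta L$ contribute to $B(\xi)$ at most

$$\frac12+\delta L^{\beta c}\sum_{m\le\beta L}mC_{m-1}4^{-m}=\frac12+O\big(L^{\beta c-1/2}\ln L\big).$$

Fix $\alpha$ with $1/\beta<\alpha<\frac12$. For large $L$ and $m>\beta L$, a member of height $m$ has at most $\alpha m$ ceilings. By (12) and Hoeffding's inequality, $b_m\le4^me^{-(1-2\alpha)^2m}$. As $\delta\to0$, these terms contribute $o(1)$. So $B(\xi)<1$, and $\limsup_nT(n,k)/n\le\log_2(1/\xi)$ for large $L$.

Letting $c$ tend to $\frac14$ from either side proves the theorem. ∎

*Proof of Theorem 8.1:* For the upper bound, suppose that $[\nu,\mu_j]=s$ for indices $\nu<\mu_1<\dots<\mu_p$. Put $\mu_0=\nu$ and $M_j=K_{\mu_j}N_{\mu_j}$. By (1), the number $Y=M_j(\ln N_{\mu_j}-s)$ does not depend on $j$. Hence

$$\ln\frac{N_\nu}{N_{\mu_j}}=Y\Big(\frac1{M_0}-\frac1{M_j}\Big),\qquad1\le j\le p.$$

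These $p$ numbers are positive and strictly increasing. Being rational multiples of $Y$, they generate a cyclic additive group. All its elements are logarithms of rationals, so its positive generator is $\ln(a/b)$ with coprime positive integers $a>b$. Then $N_\nu/N_{\mu_p}=(a/b)^q$ for an integer $q\ge p$. It follows that $a^q$ divides $N_\nu$, so $2^p\le N$.

For the lower bound, let $r\ge3$ be an integer and let $d_0<\dots<d_p=d$ be positive divisors of $r$. Put $A_j=r^{d-d_j}$ and, for $1\le j\le p$,

$$g_j=\frac{d_{j-1}}{d_j}\,r^{d_j-d_{j-1}},\qquad s_j=A_{j-1}-g_jA_j.$$

Then $d_jg_jA_j=d_{j-1}A_{j-1}$, and both $g_j$ and $s_j$ are positive integers. Form a branching pattern from $p$ strings, the $j$th consisting of $s_j-1$ ones followed by $g_j$. Put $\mu_0=0$ and $\mu_j=s_1+\dots+s_j$. Since $A_p=1$, downward induction gives $N_{\mu_j}=A_j$. Therefore

$$[\mu_{j-1},\mu_j]=\frac{A_{j-1}(d-d_{j-1})-g_jA_j(d-d_j)}{s_j}\,\ln r=d\ln r.$$

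For $\mu_{j-1}<\mu<\mu_j$, (4) gives

$$[\mu_{j-1},\mu]\le1+\ln A_0=1+(d-d_0)\ln r<d\ln r.$$

By averaging, for every $i<p$ the maximum $[\mu_i]_{\max}$ equals $d\ln r$ and is attained exactly at $\mu_{i+1},\dots,\mu_p$. So $[0]_{\max}$ is attained $p$ times, and the spectral levels are $\mu_0,\dots,\mu_p$. By Proposition 1.1, only the first and the last of these are active.

Now fix an integer $u\ge1$ and put $y=(\ln N)^{1/(u+2)}$. Let $r$ be the product of the primes up to $y$, and let the $d_j$ be all products of $u$ distinct such primes. Then $\ln N_0\le d\ln r\le y^{u+1}\ln y\le\ln N$. By Chebyshev's estimate for the number $\pi(y)$ of these primes,

$$p+1=\binom{\pi(y)}u=(\ln N)^{u/(u+2)-o(1)}.$$

As $u$ is arbitrary, the result follows. ∎
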